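# The Price of Forgotten Curvature: Exact Memory–Regret Exponents for Norm and Quadratic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a factor $d^{o(1)}$, the minimax regret of a learner with $M$ bits of memory for two classes of stochastic convex bandits on the $d$-dimensional ball: residual norms $\|Aa-v\|$ and convex quadratics. The result covers all polynomial horizons $n$ beyond $d^2$ and all memory exponents in $[1,2)$.

The regret has infinitely many phase transitions. The exponent of $n$ runs through $\frac34,\frac9{14},\frac{27}{46},\dots$ for norms and through $\frac23,\frac47,\frac8{15},\dots$ for quadratics. In particular, for every subquadratic memory exponent, the $d^{4/3}\sqrt n$ lower bound of Rajaraman and Han improves polynomially once the horizon exponent passes $10/3$. We obtain the same characterization for the query complexity of residual norms.

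The hard functions are sums of hidden tubes of increasing steepness. A learner who cannot store the tubes must keep rediscovering them, so their costs multiply. The matching algorithm is a Newton method that never holds a Hessian. It regenerates its search directions recursively, at the same scales that define the hard function.

## 1 Introduction

In stochastic bandit convex optimization, a learner picks actions $a_t$ in the unit ball $\mathbb B\subset\mathbb R^d$ and sees
$$Y_t=f(a_t)+Z_t,\qquad Z_t\overset{\text{i.i.d.}}{\sim}N(0,1),$$
where $f$ is convex and unknown. Write $f^\star=\min_{\mathbb B}f$.

The learner *has $M$ bits* if it carries a state $\Sigma_t\in\{0,1\}^M$ such that $a_t$ is a measurable function of $(t,R,\Sigma_{t-1})$ and $\Sigma_t$ is a measurable function of $(t,R,\Sigma_{t-1},Y_t)$. The random seed $R$, the clock and all computation within a round are free. For a class $\mathcal F$, let
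$$\mathfrak R_n^\star(\mathcal F;M)=\inf_{M\text{-bit learners}}\ \sup_{f\in\mathcal F}\ \mathbb E\sum_{t=1}^n\big(f(a_t)-f^\star\big).$$
Let $N_\varepsilon^\star(\mathcal F;M)$ be the least $n$ for which some $M$-bit learner has $\mathbb Ef(a_{n+1})-f^\star\le\varepsilon$ for all $f\in\mathcal F$.

For Lipschitz convex losses, Rajaraman and Han [1] proved lower bounds of order $\sqrt d\,n^{3/4}\wedge d^{4/3}\sqrt n$ on regret and $d^2\varepsilon^{-4}\wedge d^{5/2}\varepsilon^{-2}$ on queries. Their function hides the minimizer inside a tube described by $d^2$ parameters. They argue that chaining several tubes should not help, because a learner can master the tubes one after another. That argument assumes the learner can remember each tube. We determine how much chaining gains when it cannot.

We work with two classes of $1$-Lipschitz convex functions:
$$\mathcal F_1=\{a\mapsto\|Aa-v\|:\ \|A\|_{\rm op},\|v\|\le\tfrac12\},$$
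$$\mathcal F_2=\{a\mapsto a^\top Ha+\langle v,a\rangle+c:\ 0\preceq H\preceq\tfrac14I,\ \|v\|\le\tfrac12,\ |c|\le1\}.$$
Throughout, $\gamma\in(0,1]$ is fixed, $d\to\infty$, and
$$M=d^{2-\gamma+o(1)},\qquad M\ge d\log^3d.$$
Put $b_0=2$ and $b_j=3+(j-1)\gamma$ for $j\ge1$. For $w>1$, define
$$E_w(r)=\sum_{j\ge0}w^{-j-1}(r-b_j)_+ .$$
This is an increasing piecewise linear bijection from $[2,\infty)$ to $[0,\infty)$.

**Theorem 1 (Estimation Complexity).** Fix $r>2$ and let $\varepsilon=d^{-E_2(r)/2}$. Then $N_\varepsilon^\star(\mathcal F_1;M)=d^{r+o(1)}$.

**Theorem 2 (Minimax Regret).** Fix $\alpha\in\{1,2\}$ and $r>2$. Let $n=\lceil d^\nu\rceil$, where $\nu=r+\frac\alpha2E_{1+\alpha/2}(r)$. Then $\mathfrak R_n^\star(\mathcal F_\alpha;M)=d^{r+o(1)}$.

With $g=d^2/M$, and suppressing factors $d^{o(1)}$, the first phases are as follows.

| Size of the quantity | Regret on $\mathcal F_1$ | Regret on $\mathcal F_2$ | Queries on $\mathcal F_1$ |
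|---|---|---|---|
| $d^2$ to $d^3$ | $d^{1/2}n^{3/4}$ | $d^{2/3}n^{2/3}$ | $d^2\varepsilon^{-4}$ |
| $d^3$ to $d^3g$ | $d^{6/7}n^{9/14}$ | $d\,n^{4/7}$ | $d^{7/3}\varepsilon^{-8/3}$ |
| $d^3g$ to $d^3g^2$ | $d^{24/23}g^{2/23}n^{27/46}$ | $d^{17/15}g^{1/15}n^{8/15}$ | $d^{17/7}g^{1/7}\varepsilon^{-16/7}$ |
| limit as $r\to\infty$ | $d^{4/3}g^{2/3}\sqrt n$ | $d^{5/4}g^{1/4}\sqrt n$ | $d^{5/2}g^{1/2}\varepsilon^{-2}$ |

In phase $P$, the exponent of $n$ is $1/(2-(2/3)^P)$ for norms and $1/(2-2^{-P})$ for quadratics.

The lower bounds apply to the full Lipschitz convex class of [1]. For every $\gamma>0$, the bound on $\mathcal F_1$ exceeds $d^{4/3}\sqrt n$ polynomially at every $\nu>10/3$. For $\gamma>1/4$ and large $\nu$, it also exceeds the rate $d^{3/2}\sqrt n$ conjectured in [1]. As $\gamma\downarrow0$, the curves for $\mathcal F_1$ converge to those of [1].

### 1.1 Related Work

Without a memory limit, regret $\widetilde O(d^{3/2}\sqrt n)$ is attainable [2, 3, 4]. Recent preprints, surveyed in [5], report exponents near $1.41$. Nguyen and Do [5] change the norm that defines the tube and find that no $\ell_p$ norm raises the exponent $4/3$. Obozov, Dvinskikh and Gasnikov [6] prove that $\widetilde O(d^{2+1/\sqrt2}\varepsilon^{-2})$ queries suffice in general, and $\widetilde O(d^{5/2}\varepsilon^{-2})$ for ellipsoidal level sets. Their method learns a $d\times d$ matrix at a coarse scale and stores it. The regret rates in the first row of our table are those of Flaxman, Kalai and McMahan [7] and of Saha and Tewari [8].

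Memory lower bounds for convex optimization are known for exact first-order oracles [9, 10]. Their query counts lie below the statistical cost of our problem. Blanchard [11] obtains superpolynomial bounds for feasibility problems, using separation oracles that change over time. We know of no published memory–regret tradeoff for stochastic convex bandits.

Several ingredients come from earlier work.

- Masking a target by a tube is due to [1].
- Nested random subspaces, and periods defined by robustly independent queries, are due to Blanchard [11], building on [9].
- Restarting from every memory state goes back to Borodin and Cook [12].
- Lemma 6 adapts the method of mixtures [13].
- The algorithm uses recursive preconditioning [14], Polyak's momentum [15], and exploration in Dikin ellipsoids [16].

The new steps are an account of what noisy values reveal about a tube that loses no power of $d$, and a recursion that meets this account.

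### 1.2 Structure and Interpretation of the Lower Bound

This subsection is informal. The hard function is $f=q^{\alpha/2}$, where
$$q(a)=\kappa\Big[\mu_0\big(\tfrac12-\langle u,a\rangle\big)^2+\sum_{j=1}^P\mu_j\|A_ja\|^2\Big],\qquad \mu_0<\dots<\mu_P=1. \tag{1}$$
The vector $u$ is the target. Each random matrix $A_j$ defines a tube around its kernel.

*A recursive learning rule.* Say that a vector of order-one length has level $\mu$ if $q$ grows by about $\mu$ along it. To produce one, the learner estimates a few gradients. Each estimate sweeps through $d$ directions of some coarser level $\lambda$, shrunk by $\sqrt{\mu/\lambda}$. If evaluating $q$ at level $\mu$ to constant relative accuracy costs $\mu^{-s}$, then the measurements cost $d^2(\lambda/\mu)\mu^{-s}$ per vector.

*Counting vectors.* The target requires $d$ directions of level $\mu_1$. Only $M/d$ vectors fit in memory and can share a sweep. Each further level therefore requires $g$ times as many vectors as the previous one. Level $j$ costs $d^{b_j}\mu_{j+1}\mu_j^{-1-s}$ in total, and equalizing these costs produces $E_{1+s}$.

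**Proof Organization.** Section 2 derives the main theorems from two information bottlenecks and an upper bound. Section 3 proves the bottlenecks. Section 4 states the upper bound and discusses limitations. The appendices verify the properties of (1) and analyze the algorithm.

**Statement on AI use.** This paper and its proofs were produced by an AI model.

## 2 Proof of Main Results

**Notation.** We treat the three cases $(\alpha,p)\in\{(1,0),(1,1),(2,1)\}$ together. The *cost* of an action is $\chi(a)=(f(a)-f^\star)^p$, with $0^0=1$. Set
$$s=\alpha(2-p)/2\in\{\tfrac12,1\},\qquad w=1+s.$$
Fix $r>2$ and let $P=\min\{j:b_j\ge r\}$. Define
$$\mu_j=d^{-e_j},\qquad e_j=\sum_{i\ge0}w^{-i-1}(r-b_{j+i})_+,\qquad \varepsilon_r=\mu_0^{\alpha/2}=d^{-\alpha E_w(r)/2}.$$
Then $\mu_0<\dots<\mu_P=1$. Since $we_j-e_{j+1}=r-b_j$ for $j<P$,
$$d^{b_j}\mu_{j+1}\mu_j^{-w}=d^r\qquad(0\le j<P). \tag{2}$$
The horizon satisfies $d\le n\le d^{O(1)}$. Constants $c,C$ and $O(\cdot)$ may depend on all fixed exponents.

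**The prior.** Let
$$m=\lfloor d/(2P)\rfloor,\qquad D=3\sqrt{d/m},\qquad \kappa=1/(16+4PD^2).$$
In (1), take $u\sim N(0,I/d)$ and $A_j\in\mathbb R^{m\times d}$ with $N(0,1/m)$ entries, all independent. Appendix A shows that, with probability $1-o(1)$,
$$\|u\|\le2,\qquad \max_j\|A_j\|_{\rm op}\le D,\qquad f\in\mathcal F_\alpha,\qquad f^\star=0. \tag{3}$$

**Information about the target.** The first bottleneck says that actions close to a small subspace cannot locate $u$.

**Lemma 3 (Target Bottleneck).** Suppose the mean observation at $a$ is $\Psi(a,\langle u,a\rangle)$, where $\Psi$ is fixed and $\Psi(a,\cdot)$ is $\omega(a)$-Lipschitz on $[-2,2]$, with $\omega\le C$. For any deterministic learner, the following event has probability $o(1)$: $\|u\|\le2$, and for some $\tau\le n+1$ and some subspace $U$ of dimension at most $d/\log^2d$,
$$\langle u,a_\tau\rangle\ge\tfrac14,\qquad \sum_{t<\tau}\omega(a_t)^2\operatorname{dist}(a_t,U)^2\le \frac{d^2}{\log d}.$$

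**Information about a tube.** Put
$$k=\lceil32M/m\rceil=d^{1-\gamma+o(1)},\qquad G=\lfloor m/(k\log^2d)\rfloor=d^{\gamma+o(1)}.$$
Given a matrix $A$ and a starting round, define a *segment* as follows. Begin with $V=\{0\}$. Round $t$ is a *hit* if $\operatorname{dist}(a_t,V)>5\|Aa_t\|$, and in that case $V$ is replaced by $V+\mathbb Ra_t$. The segment ends at its $k$th hit, when it is called *complete*, or else at round $n$. Its final subspace has dimension at most $k$ and satisfies
$$\operatorname{dist}(a_t,V)\le5\|Aa_t\|\quad\text{throughout the segment.} \tag{4}$$

**Lemma 4 (Tube Bottleneck).** Let $A$ be distributed as $A_1$. Suppose the mean observation is $\Psi(a,\|Aa\|)$, where $\Psi$ is fixed and $\Psi(a,\cdot)$ is $\omega(a)$-Lipschitz on $[0,D]$, with $\omega\le C$. Call a segment $I$ *cheap* if there are subspaces $U_1,\dots,U_G$ of dimension at most $k$ with
$$\sum_{t\in I}\omega(a_t)^2\min_i\operatorname{dist}(a_t,U_i)^2\le\frac{kd^2}{\log d}.$$
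For any deterministic $M$-bit learner, the probability that $\|A\|_{\rm op}\le D$ and some complete segment is cheap is $o(1)$.

Both bounds are uniform in $\Psi$ and in the learner.

### 2.1 Cost Lower Bound under the Gaussian Prior

**Theorem 5 (Cost Lower Bound).** For every $M$-bit learner, with probability $1-o(1)$, (3) holds together with at least one of
$$\min_{t\le n+1}f(a_t)\ge c\,\varepsilon_r,\qquad\qquad \mathcal C:=\sum_{t\le n}\chi(a_t)\ge d^{r-o(1)}.$$

*Proof.* Let $q_{-j}$ be $q$ with its $\mu_j$-term deleted. Condition on the seed and on all parameters except the one in that term. Lemma 3 applies for $j=0$, and Lemma 4 for $j\ge1$, with
$$\omega_j=2D\mu_j\quad(\alpha=2),\qquad \omega_j=\min\{\sqrt{\mu_j},\,D\mu_j/\sqrt{q_{-j}}\}\quad(\alpha=1).$$
Work on the event that (3) holds and none of the events in these lemmas occurs.

In all three cases, $\omega_j^2q_{-j}\le C\mu_j^w\chi$. For $(\alpha,p)=(1,1)$, this follows by bounding $\omega_j^2$ by the product of the two terms in the minimum. The other two cases are immediate.

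For $j<P$ we have $q_{-j}\ge\kappa\mu_{j+1}\|A_{j+1}a\|^2$, so (2) gives
$$\omega_j(a)^2\|A_{j+1}a\|^2\le Cd^{b_j-r}\chi(a). \tag{5}$$
For the last tube, $q\le1$ and $b_P\ge r$ give
$$\omega_P(a)^2\|A_Pa\|^2\le Cq(a)\le Cd^{b_P-r}\chi(a). \tag{6}$$

For each $j\ge1$, cut $\{1,\dots,n\}$ into consecutive segments for $A_j$. Let $N_j$ be the number of complete ones, and put $N_{P+1}=0$.

Consider a complete $A_j$-segment with $j<P$. If it meets more than $G$ segments for $A_{j+1}$, it contains the right endpoints of $G$ complete ones. Otherwise, take the final subspaces of the segments it meets as $U_1,\dots,U_G$. The segment is not cheap, so by (4) and (5) its cost is at least $c\,kd^{2+r-b_j}/\log d$. For $j=P$, the segment's own subspace and (6) give the same cost. Hence
$$N_j\le\frac{N_{j+1}}G+\frac{C\,d^{b_j-r}\log d}{kd^2}\,\mathcal C\qquad(1\le j\le P).$$

If $\langle u,a_t\rangle<1/4$ for all $t\le n+1$, the first alternative of the theorem holds. Otherwise, either $N_1\ge G$, or the final subspaces of all $A_1$-segments span at most $Gk\le d/\log^2d$ dimensions. In the latter case, Lemma 3, (4) and (5) give $\mathcal C\ge cd^r/\log d$. In both cases,
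$$1\le\frac{N_1}G+Cd^{-r}\,\mathcal C\log d\le Cd^{-r}\,\mathcal C\log d\,\Big(1+\sum_{j=1}^P\frac{d^{b_j}}{kd^2G^j}\Big).$$
Since $kd^2G^j=d^{b_j+o(1)}$, we get $\mathcal C\ge d^{r-o(1)}$. ∎

### 2.2 Completing the Proofs

Theorem 7 below gives a learner that reaches error $O(\varepsilon_r)$ at cost $d^{r+\theta}$, for any fixed $\theta>0$. It fails with probability $d^{-\omega(1)}$, which contributes negligibly to the expectations below.

**Proof of Theorem 1.** Take $(\alpha,p)=(1,0)$, so that $\mathcal C=n$ and $\varepsilon=\varepsilon_r$. Let $2<r''<r'<r$. Theorem 5 at $r'$ shows that $d^{r''}$ queries leave a worst-case expected error of at least $c\varepsilon_{r'}>\varepsilon$. Conversely, Theorem 7 at any $r'>r$ gives error $O(\varepsilon_{r'})=o(\varepsilon)$ within $d^{r'+\theta}$ queries. ∎

**Proof of Theorem 2.** Take $p=1$, so that $n\varepsilon_r\asymp d^r$. Either alternative of Theorem 5 gives regret $d^{r-o(1)}$. For the upper bound, run the learner of Theorem 7 and play its output in any remaining rounds. The expected regret is $O(d^{r+\theta}+n\varepsilon_r)$. ∎

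## 3 Proofs of Main Lemmas

Both lemmas rest on a change of measure that stays effective for exponentially unlikely events.

**Lemma 6 (Decoupling).** Let $\Theta$ be a random parameter, and let $Y_t=f_t+Z_t$ for $t\le\tau$, where $f_t$ depends on $\Theta$ and $Y_{<t}$. Let vectors $X_t$ and $1$-Lipschitz functions $\phi_t:\mathbb R\to\mathbb R$ depend only on $Y_{<t}$, and put $J=\sum_tX_tX_t^\top$. Let a vector $\vartheta$ and an event $\mathcal E$ depend on $(\Theta,Y)$. Assume:

1. On $\mathcal E$, $\ \sum_t(f_t-\phi_t(\langle\vartheta,X_t\rangle))^2\le1$ and $\log\det(I+16\sigma^2J)\le\ell$.
2. For every fixed $Y$, with $\Theta$ drawn from its prior, $\Pr(\mathcal E)\le\pi$ and $\mathbb E[\mathbf 1_{\mathcal E}e^{\langle\vartheta,z\rangle}]\le e^{\sigma^2\|z\|^2/2}$ for all $z$.

Then $\Pr(\mathcal E)\le e^{1+\ell}\pi^{1/4}$ in the actual interaction.

*Proof.* Let $h\sim N(0,8\sigma^2I)$ be independent of everything else, and put $\delta_t=f_t-\phi_t(\langle h,X_t\rangle)$. Define
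$$\Lambda_\pm=\mathbb E_h\exp\Big(\pm\sum_tZ_t\delta_t-\tfrac12\sum_t\delta_t^2\Big),\qquad W=\mathbb E_h\exp\Big(-\tfrac12\sum_t\delta_t^2\Big).$$
Then $\mathbb E\Lambda_+=1$. Also, $\Lambda_-$ is the density of the law $Q$ that generates observations with means $\phi_t(\langle h,X_t\rangle)$. Under $Q$, the parameter $\Theta$ follows its prior and is independent of $Y$. Cauchy–Schwarz gives $W^2\le\Lambda_+\Lambda_-$, and then
$$\Pr(\mathcal E)^2\le\big(\mathbb E[\mathbf 1_{\mathcal E}W^{-1}\sqrt{\Lambda_+\Lambda_-}]\big)^2\le\mathbb E_Q[\mathbf 1_{\mathcal E}W^{-2}].$$

Put $\Gamma=16\sigma^2J(I+16\sigma^2J)^{-1}\preceq I$. On $\mathcal E$ we have $\operatorname{tr}\Gamma\le\ell$ and $\frac12\sum_t\delta_t^2\le1+(h-\vartheta)^\top J(h-\vartheta)$. Gaussian integration gives
$$W^{-2}\le e^{2+\ell}\exp\big(\vartheta^\top\Gamma\vartheta/(8\sigma^2)\big).$$
Fix $Y$ for which $\mathcal E$ is possible, and let $z$ be a standard Gaussian vector. By assumption 2,
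$$\mathbb E\big[\mathbf 1_{\mathcal E}e^{\vartheta^\top\Gamma\vartheta/(4\sigma^2)}\big]=\mathbb E\big[\mathbf 1_{\mathcal E}e^{\langle\vartheta,\Gamma^{1/2}z\rangle/(\sqrt2\sigma)}\big]\le\det(I-\Gamma/2)^{-1/2}\le e^{\ell/2}.$$
One more use of Cauchy–Schwarz yields $\Pr(\mathcal E)^2\le e^{2+5\ell/4}\pi^{1/2}$. ∎

When $\tau$, $\sigma$ and the $\|X_t\|$ are polynomially bounded, Hadamard's inequality gives, for every subspace $\mathcal L$,
$$\log\det(I+16\sigma^2J)\le C\dim(\mathcal L)\log d+16\sigma^2\sum_t\operatorname{dist}(X_t,\mathcal L)^2. \tag{7}$$

### 3.1 Proof of Lemma 3

Fix $\tau$ and apply Lemma 6 to the first $\tau-1$ rounds. Take $\vartheta=u$, $\sigma^2=1/d$ and $X_t=\omega(a_t)a_t$. Clipping the second argument of $\Psi$ to $[-2,2]$ and rescaling it gives $\phi_t$.

For fixed observations, $a_\tau$ is fixed, so we may take $\pi=e^{-d/32}$. By (7), $\ell=O(d/\log d)$. A union bound over $\tau$ finishes the proof. ∎

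### 3.2 Proof of Lemma 4

**Restarting.** Fix the following data:

- a starting round $t_0$ and hit times $t_0\le t_1<\dots<t_k\le n$;
- a memory state;
- an upper triangular $k\times k$ matrix $\widetilde T$ with entries in $[-D,D]\cap\frac1{kn}\mathbb Z$.

There are at most $2^Me^{O(k^2\log d)}\le e^{km/32+o(km)}$ choices. Run the learner in rounds $t_0,\dots,t_k$ from the chosen state, with the same $A$ and the same noise.

Let $v_1,\dots,v_k$ be the Gram–Schmidt orthonormalization of $a_{t_1},\dots,a_{t_k}$, and put $V_i=\operatorname{span}(v_1,\dots,v_i)$. Let $o_1,\dots,o_k$ be the orthonormalization of $Av_1,\dots,Av_k$, and put $T_{il}=\langle o_i,Av_l\rangle$. The vectors $Av_i$ are almost surely linearly independent for each fixed observation sequence. By absolute continuity, the same holds in the actual run.

Let $\mathcal E$ be the event that $\|A\|_{\rm op}\le D$, the run is a cheap complete segment with the chosen hit times, and $\|T-\widetilde T\|_{\rm op}\le1/n$. These events cover the event of the lemma. It therefore suffices to prove $\Pr(\mathcal E)\le e^{-km/4+o(km)}$.

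If the actions at the chosen times become linearly dependent, $\mathcal E$ is impossible, and we set $X_t=0$ and $\phi_t=0$ from then on.

**A linear representation.** Suppose that $i$ of the hit times are at most $t$. Write $a_t=\sum_{l\le i}c_{t,l}v_l+x_t$ with $x_t\perp V_i$, and pad $c_t$ with zeros. Define
$$z_t=\widetilde Tc_t,\qquad \varrho_t^2=\|z_t\|^2+\|x_t\|^2,\qquad F_t=(2z_tx_t^\top,\ x_tx_t^\top).$$
These depend only on earlier observations. Let $B$ be the $k\times d$ matrix with rows $o_l^\top A\Pi_{V_l^\perp}$, and put $\vartheta=(B,A^\top A-I)$. Since $z_t$ is supported on its first $i$ coordinates,
$$\Big\|\sum_lz_{t,l}o_l+Ax_t\Big\|^2=\varrho_t^2+\langle\vartheta,F_t\rangle.$$

On $\mathcal E$, the vector on the left is within $1/n$ of $Aa_t$. Moreover, $\|x_t\|\le5\|Aa_t\|$ and $\|Tc_t\|\le\|Aa_t\|+D\|x_t\|$. Hence $\varrho_t\le8D\|Aa_t\|+1/n$.

Now consider the function
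$$y\mapsto\Psi\Big(a_t,\ \min\Big\{D,\sqrt{\max\{\varrho_t^2+y,\ \varrho_t^2/(8D)^2\}}\Big\}\Big).$$
On $\mathcal E$, its value at $y=\langle\vartheta,F_t\rangle$ is within $C/n$ of the true mean. Its Lipschitz constant is at most $4D\omega(a_t)/\varrho_t$. After rescaling, it supplies $\phi_t$ in Lemma 6, with
$$X_t=\frac{4D\omega(a_t)}{\varrho_t}F_t,\qquad \|X_t\|\le C.$$
If $\varrho_t=0$, use $X_t=0$ and the constant function $\Psi(a_t,0)$.

**The prior estimates.** Fix the observations, and therefore the actions. Given $A|_{V_{i-1}}$, the vector $Av_i$ is $N(0,I/m)$. By Anderson's inequality, the conditional probability of a hit at $t_i$ is at most
$$\Pr(\chi_m^2\le m/25)\le(\sqrt e/5)^m\le e^{-m}.$$
So we may take $\pi=e^{-km}$.

Complete $(v_i)$ to an orthonormal basis and expose $Av_1,Av_2,\dots$ in order. The entries $\langle o_i,Av_l\rangle$ with $i<l$ are independent $N(0,1/m)$ variables. The other entries of $B$ in this basis vanish.

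For a symmetric matrix $S$ with eigenvalues $\lambda_i$, we have $\langle A^\top A-I,S\rangle=\sum_i\lambda_i(\xi_i-1)$. Here the $\xi_i\sim\chi^2_m/m$ are independent, and all are at most $D^2$ when $\|A\|_{\rm op}\le D$. For every real $\lambda$,
$$\mathbb E\big[\mathbf 1_{\xi_i\le D^2}\,e^{\lambda(\xi_i-1)}\big]\le e^{4D^2\lambda^2/m}.$$
For $\lambda\le m/4$ this follows from the chi-square moment generating function. For larger $\lambda$ it follows from the truncation. Combining the two components of $\vartheta$ by Cauchy–Schwarz verifies assumption 2 with $\sigma^2=16D^2/m$.

**The determinant.** On $\mathcal E$, let $U_1,\dots,U_G$ witness cheapness. Put $U_i'=U_i+V_k$ and
$$\mathcal L=\sum_{i\le G}(\mathbb R^k\otimes U_i')\oplus(U_i'\otimes U_i'),\qquad\dim\mathcal L\le6Gk^2.$$
Projecting $x_t$ onto $U_i'$ gives
$$\operatorname{dist}(F_t,\mathcal L)\le2\varrho_t\operatorname{dist}(x_t,U_i')\le2\varrho_t\operatorname{dist}(a_t,U_i).$$
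The factor $\varrho_t$ cancels in $X_t$. By (7), we may take
$$\ell=O(Gk^2\log d)+O(1/m)\cdot kd^2/\log d=o(km).$$
Lemma 6 gives the required bound. ∎

## 4 Discussion

### 4.1 Tightness of the Lower Bounds

The following guarantee holds on all of $\mathcal F_\alpha$. It requires no knowledge of the Hessian's spectrum, and it allows the minimizer to lie on the boundary.

**Theorem 7 (Cost Upper Bound).** For every fixed $\theta>0$ there is a deterministic $M$-bit learner with the following property. For every $f\in\mathcal F_\alpha$, with probability $1-d^{-\omega(1)}$, it pays total cost at most $d^{r+\theta}$ and returns a point of error $O(\varepsilon_r)$.

Appendix B gives the proof. The algorithm has three parts.

*Multiplying.* A product with the Hessian is reconstructed from measurements along directions of a coarser level. The directions are made in batches and discarded after use. They can be inaccurate, because repeated sweeps correct the reconstruction.

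*Solving.* A system at level $\mu$ is preconditioned by the system at level $\rho\mu$. Momentum reduces the number of recursive calls to about $\sqrt\rho$. Each call is at least $\sqrt\rho$ times cheaper. As a result, intermediate eigenvalues add no power of $d$ to the cost.

*Moving.* A barrier method uses $O(\log d)$ approximate Newton steps.

### 4.2 Limitations of the Construction and Open Questions

1. *General convex losses.* For the full Lipschitz class we prove only the lower bounds. Theorem 7 shows that a larger exponent cannot come from any residual norm, however its singular values are arranged.
2. *Subpolynomial factors.* We determine exponents at polynomial horizons. The factors $d^{o(1)}$ and longer horizons remain open.
3. *Unlimited memory.* Our results do not narrow the gap for general convex losses without a memory limit.

**Conjecture.** Theorem 1, and Theorem 2 with $\alpha=1$, remain true for all $1$-Lipschitz convex functions from $\mathbb B$ to $[0,1]$.

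## Appendix A. Properties of the Convex Function Family

Let $\Pi$ project onto $\bigcap_j\ker A_j$, which has dimension at least $d/2$. Gaussian concentration gives $\|u\|\le2$, $\|\Pi u\|\ge1/2$ and $\max_j\|A_j\|_{\rm op}\le D$ with probability $1-e^{-\Omega(d)}$.

On this event, stacking the terms of (1) gives $q=\|Aa-v\|^2$ with $\|A\|_{\rm op}^2\le\kappa(4+PD^2)=1/4$ and $\|v\|\le1/2$. So $q^{\alpha/2}\in\mathcal F_\alpha$. Finally, $q$ vanishes at $\Pi u/(2\|\Pi u\|^2)\in\mathbb B$. This proves (3).

## Appendix B. Proof of Theorem 7

### B.1 Conventions

Put $q=f$ if $\alpha=2$ and $q=f^2$ if $\alpha=1$, and let $q^\star=\min_{\mathbb B}q$. Set
$$L=\lceil\log^2d\rceil,\qquad\rho=d^{\theta/(12P)},\qquad\delta=\rho^{-5},\qquad K_j=\mu_{j+1}/\mu_j.$$
The batch sizes are $k_0=1$ and $k_j=\lfloor M/(d\log^3d)\rfloor$ for $j\ge1$. The notation $\widetilde O$ hides fixed powers of $\log d$.

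*Negligible* means $d^{-\omega(1)}$, uniformly over instances and inputs. The algorithm makes polynomially many calls, so negligible failure probabilities can be summed. Stored numbers are rounded to multiples of $2^{-L}$, which adds negligible errors to the recursions below. They are also clipped to $[-2^L,2^L]$, and queries are projected onto $\mathbb B$. These two safeguards matter only after a failure.

Norm bounds on individual errors will not suffice, because errors in different directions could align. We use a stronger notion. An error matrix $E$, with $d$ rows and at most $d$ columns, is *$\eta$-flat* if there is a matrix $E'$, determined by the end of the call that produces $E$, with two properties conditionally on the history before that call:

- $\|E-E'\|_F$ is negligible outside an event of negligible probability;
- $\mathbb Ee^{\langle E',T\rangle}\le\exp\big(\eta^2\|T\|_F^2/(200d)\big)$ for every matrix $T$.

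If the input to a call violates its norm promise, we set $E'=0$. We need three facts.

- **(F1)** Flatness parameters add under sums, by Hölder's inequality. Left multiplication by a fixed matrix multiplies the parameter by at most its operator norm.
- **(F2)** Placing the $\eta$-flat errors of successive calls side by side gives an $\eta$-flat matrix, by iterated conditioning.
- **(F3)** An $\eta$-flat matrix has operator norm at most $\eta$, except with negligible probability. Indeed, on a pair of $\frac14$-nets, all bilinear forms of $E'$ are at most $0.4\eta$ except with probability $9^{2d}e^{-8d}$.

In B.2–B.5, fix a center $c$, a matrix $S$ with $\|S\|_{\rm op}\le1$ and $c+S\mathbb B\subset\mathbb B$, and a number $\bar\mu\in[\mu_0,1]$ with $q(c)-q^\star\le C\bar\mu$. Write
$$\bar q(x)=q(c+Sx)=q(c)+2\langle h,x\rangle+x^\top Hx,\qquad0\preceq H\preceq I.$$
For $\mu\in[\bar\mu,1]$, put
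$$H_\mu=H+\mu I,\qquad \|x\|_\mu=\|H_\mu^{1/2}x\|,\qquad \|y\|_{\mu*}=\|H_\mu^{-1/2}y\|.$$

For $0\le j<P$ and $\max\{\mu_j,\bar\mu\}\le\mu\le1$, we construct two routines. Each acts on a matrix with $k_j$ columns.

- $\mathsf{Mul}_j(\mu)$ takes $X$ whose columns have $\|\cdot\|_\mu\le1$. It returns $H_\mu X+E$, where $H_\mu^{-1/2}E$ is $\delta/4$-flat.
- $\mathsf{Solve}_j(\mu)$ takes $Y$ whose columns have $\|\cdot\|_{\mu*}\le1$. It returns $H_\mu^{-1}Y+E$, where $H_\mu^{1/2}E$ is $\delta$-flat.

A call *at scale $t$* divides the input by $t$ and multiplies the output by $t$. The construction is by downward induction on $j$.

### B.2 Measurements

Define
$$\Delta(\mu)=\mu\quad(\alpha=2),\qquad \Delta(\mu)=\frac{\mu}{f^\star+\sqrt\mu}\quad(\alpha=1),\qquad \pi(\mu)=\Delta(\mu)^{p-2}.$$
Section B.6 explains how the learner knows $\Delta$ up to a constant factor. For $K\ge1$ we have $\Delta(K\mu)\ge K^{\alpha/2}\Delta(\mu)$, so
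$$\pi(K\mu)\le K^{-s}\pi(\mu). \tag{8}$$

**Lemma 8.** Let $\|x\|_\mu\le1$, $\|\xi\|_\mu\le8$ and $d^{-O(1)}\le\sigma\le1$. Each of $\langle\xi,Hx\rangle$ and $\langle\xi,h/\sqrt\mu\rangle$ can be estimated at cost $\widetilde O(\sigma^{-2}\pi(\mu))$. After a modification on an event of negligible probability, the error has mean zero and magnitude at most $\sigma$.

*Proof.* With $t=\sqrt\mu/9$,
$$8t^2\langle\xi,Hx\rangle=\sum_{i,l\in\{\pm1\}}il\,\bar q(itx+lt\xi),\qquad4t\langle\xi,h\rangle=\bar q(t\xi)-\bar q(-t\xi).$$
Every argument $z$ has $\|z\|_\mu^2\le\mu$, so $\|z\|\le1$ and $z^\top Hz\le\mu$. The two nonnegative numbers $\bar q(\pm z)-q^\star$ sum to $O(\mu)$. Hence each query has $f-f^\star=O(\Delta(\mu))$.

Average $N\asymp L^3/(\sigma\Delta(\mu))^2$ observations at each point, and square the average if $\alpha=1$. This has the stated cost. In the analysis, replace each averaged noise by zero when its magnitude exceeds $L/\sqrt N$. Each estimate of $\bar q$ then has error $O(\sigma\mu/\sqrt L)$. The estimates all have the same bias, which cancels because the signs in each identity sum to zero. ∎

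### B.3 Multiplying

Let $\lambda=\min\{1,K_j\mu\}$, and let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. A *sweep* generates pairs $(\xi_i,\zeta_i)$ for $i\le d$, in batches of $k_{j+1}$.

If $\lambda=1$, take $\xi_i=\zeta_i=\mathbf e_i$. This always happens when $j=P-1$. Otherwise, put $\lambda_l=2^l\lambda$ and
$$\xi_i=\sum_{l\ge0:\ \lambda_l\le1}\mathsf{Solve}_{j+1}(\lambda_l)\big[\sqrt{\lambda_l}\,\mathbf e_i\big],\qquad\zeta_i=8\,\mathsf{Mul}_{j+1}(\lambda)[\xi_i/8].$$
Write $\Xi=H_\lambda^{1/2}[\xi_1\cdots\xi_d]$ and $\Upsilon=H_\lambda^{-1/2}[\zeta_1\cdots\zeta_d]$. We claim that, except with negligible probability,
$$\|\Xi\|_{\rm op},\ \|\Upsilon\|_{\rm op}\le8,\qquad\|I-\Upsilon\Xi^\top/64\|_{\rm op}\le1-2^{-11}. \tag{9}$$

This is clear for $\lambda=1$. For $\lambda<1$, consider the symmetric matrix
$$F=H_\lambda^{1/2}\sum_l\sqrt{\lambda_l}\,H_{\lambda_l}^{-1}.$$
At an eigenvalue $\tau\in[\lambda,2]$ of $H_\lambda$, the $l$th term is at most $\min\{\sqrt{\lambda_l/\tau},\sqrt{\tau/\lambda_l}\}$. Some $l$ has $\lambda_l\le\tau<4\lambda_l$, and that term is at least $1/4$. So the spectrum of $F$ lies in $[1/4,7]$.

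Since $H_\lambda\preceq H_{\lambda_l}$, facts (F1)–(F3) give $\|\Xi-F\|_{\rm op}=O(\delta\log d)$. The calls to $\mathsf{Mul}_{j+1}$ therefore meet their promise, and $\|\Upsilon-\Xi\|_{\rm op}\le2\delta$. This proves (9).

For each input column $x$, let $y=Hx$ and start from $\hat y=0$. Perform $L$ sweeps with fresh pairs. In each sweep, obtain an estimate $\hat m_i$ of $\langle\xi_i,y\rangle$ from Lemma 8, with
$$\sigma=\delta/(L\sqrt{dK_j}).$$
Accumulate the following sum one batch at a time, and apply the update at the end of the sweep:
$$\hat y\leftarrow\hat y+\frac1{64}\sum_{i=1}^d\zeta_i\big(\hat m_i-\langle\xi_i,\hat y\rangle\big).$$
All input columns share the pairs but use separate measurements. Return $\hat y+\mu x$.

Let $\mathcal R$ have columns $H_\lambda^{-1/2}(\hat y-y)$, and let $\mathcal N$ hold the measurement errors of a sweep. The update reads
$$\mathcal R\leftarrow(I-\Upsilon\Xi^\top/64)\,\mathcal R+\Upsilon\mathcal N/64.$$
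The pairs depend only on the noise in their own predetermined rounds, so we may condition on the pairs of all $L$ sweeps. If (9) fails in some sweep, take $E'=0$. Otherwise, the initial error becomes negligible, and the measurement errors are independent, centered and bounded by $\sigma$.

Hoeffding's lemma and a geometric sum show that the final $\mathcal R$ is $O(\sigma\sqrt d)$-flat. Since $\|H_\mu^{-1/2}H_\lambda^{1/2}\|_{\rm op}\le\sqrt{K_j}$, the specification of $\mathsf{Mul}_j$ follows. The same procedure estimates $y=h/\sqrt\mu$ with the same accuracy and cost.

### B.4 Solving

We induct downward on the level. If $\rho\mu>1$, let $\Omega=2I$ and apply $\Omega^{-1}$ exactly. Otherwise, let $\Omega=H_{\rho\mu}$ and apply $\Omega^{-1}$ through $\mathsf{Solve}_j(\rho\mu)$. With $\tau=(2\rho)^{-1/2}$, the matrix $\Omega^{-1}H_\mu$ is symmetric, commutes with $H$, and has spectrum in $[\tau^2,1]$.

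Put $\beta=(1-\tau)^2$. A *run* starts from $X_{-1}=X_0=0$ and performs $\lceil L\sqrt\rho\rceil$ steps of
$$X_{t+1}=X_t+\beta(X_t-X_{t-1})+\Omega^{-1}(Y-H_\mu X_t).$$
The product $H_\mu X_t$ is computed by $\mathsf{Mul}_j(\mu)$. Both subroutines are called at scale $\rho$.

The error $\mathcal R_t=H_\mu^{1/2}(X_t-H_\mu^{-1}Y)$ satisfies
$$\mathcal R_{t+1}=V\mathcal R_t-\beta\mathcal R_{t-1}+\mathcal N_t,\qquad V=(1+\beta)I-\Omega^{-1}H_\mu.$$
As long as the promises hold, $\mathcal N_t$ is $2\rho\delta$-flat by (F1). The spectrum of $V$ lies in $[0,2\sqrt\beta]$. Let $U_t$ be the Chebyshev polynomial of the second kind, and put $G_t=\beta^{t/2}U_t(V/(2\sqrt\beta))$ with $G_{-1}=0$. Then
$$\mathcal R_t=(G_t-\beta G_{t-1})\mathcal R_0+\sum_{i<t}G_{t-1-i}\,\mathcal N_i,\qquad\|G_t\|_{\rm op}\le(t+1)(1-\tau)^t.$$

Thus $\|G_t\|_{\rm op}\le1/\tau$ and $\sum_t\|G_t\|_{\rm op}\le2\rho$. Up to any first violation of a promise, (F3) bounds each column of $\mathcal R_t$ by $2/\tau+4\rho^2\delta\le3\sqrt\rho$. Both inputs at step $t$ then have norm below $\rho$. So no violation occurs, except with negligible probability.

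At the end of the run, the term involving $\mathcal R_0$ is negligible. The final error is therefore $4\rho^{-3}$-flat.

One refinement restores accuracy $\delta$. Let $X$ be the output of the run. Use $\mathsf{Mul}_j(\mu)$ at scale $2$ to compute $Y'=Y-H_\mu X-E_1$, where $E_1$ is the error of that call. The columns of $Y'$ have $\|\cdot\|_{\mu*}\le5\rho^{-3}$. A second run, at scale $5\rho^{-3}$, returns $X'=H_\mu^{-1}Y'+E_2$. Output
$$X+X'=H_\mu^{-1}Y-H_\mu^{-1}E_1+E_2.$$
After multiplication by $H_\mu^{1/2}$, the error has flatness $\delta/2+20\rho^{-6}\le\delta$, as required.

### B.5 Cost and memory

Let $C_j$ be the least number such that both stage-$j$ routines cost at most $C_j\pi(\mu)$ per column at every admissible level, outside the failure events. Put $C_P=0$. By Lemma 8 and (8), $\mathsf{Mul}_j(\mu)$ costs
$$\widetilde O\Big(\rho^{10}d^2K_j+\frac d{k_j}K_j^{-s}C_{j+1}\Big)\pi(\mu)$$
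per column.

The recursion in $\mathsf{Solve}_j(\mu)$ has constant depth. At depth $l$ it makes $\widetilde O(\rho^{(l+1)/2})$ calls to $\mathsf{Mul}_j(\rho^l\mu)$. Since $s\ge1/2$, we have $\pi(\rho^l\mu)\le\rho^{-l/2}\pi(\mu)$. Therefore
$$C_j\le\widetilde O(\rho^{11})\Big(d^2K_j+\frac d{k_j}K_j^{-s}C_{j+1}\Big).$$
Unrolling, and using $d^2\prod_{i<j}(d/k_i)=d^{b_j+o(1)}$ together with (2), gives
$$C_0\le\rho^{11P}d^{o(1)}\sum_{j<P}d^{b_j}K_j\Big(\frac{\mu_0}{\mu_j}\Big)^s=\rho^{11P}d^{r+o(1)}\mu_0^s. \tag{10}$$

The call stack has constant depth. Each frame holds $O(k_1)$ vectors, with $O(L)$ bits per coordinate. The total is $O(M/\log d)\le M$ bits.

### B.6 Following the central path

Let $\varphi(a)=-\log(1-\|a\|^2)$ and $\psi_\mu=q/(2\mu)+\varphi$. At a center $c$, take $S=(\nabla^2\varphi(c))^{-1/2}$. This matrix is determined by $c$ and need not be stored.

The function $\varphi$ is a self-concordant barrier with parameter $1$, and $\psi_\mu$ is self-concordant. We use the following standard consequences [17, §§4.1–4.2].

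- We have $c+S\mathbb B\subset\mathbb B$, $\ \|S\nabla\varphi(c)\|\le1$, and $\langle\nabla\varphi(c),a-c\rangle\le1$ for $a\in\mathbb B$. Also $\varphi(c+Sx)\le\varphi(c)+1$ when $\|x\|\le1/3$.
- Suppose the Newton decrement of $\psi_\mu$ at $c$ is at most $1/4$. Then the minimizer $c_\mu$ is within local distance $1/3$, and $\psi_\mu(c)\le\psi_\mu(c_\mu)+1$. A Newton step reduces the decrement to at most $1/9$. An error $o(1)$ in the local norm adds $o(1)$ to this bound.

The first item gives $q(c_\mu)-q^\star\le2\mu$. Together, the two items give $q(c)-q^\star\le6\mu$ whenever the decrement is at most $1/4$.

**One iteration.** Start with $c=0$ and $\mu=1$, where the decrement is at most $1/4$. Apply B.2–B.5 with $\bar\mu=\mu$. Put
$$y=h/\sqrt\mu+\sqrt\mu\,S\nabla\varphi(c).$$
The decrement equals $\|y\|_{\mu*}$, and the Newton step is $-\sqrt\mu\,SH_\mu^{-1}y$. Estimate $y$ as in B.3 with $j=0$, and apply $\mathsf{Solve}_0(\mu)$. The resulting step has local error at most $2\delta$, so the new decrement is at most $1/8$.

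Now divide $\mu$ by $1.1$. We have $\nabla\psi_{\mu/1.1}=1.1\nabla\psi_\mu-0.1\nabla\varphi$, and the Hessian only increases. So the decrement is at most $1.1/8+0.1<1/4$. Over $O(\log d)$ iterations, $\varphi(c)=O(\log d)$, so rounding $c$ is negligible in the local norm too.

**Estimating $\Delta$.** This is needed only for $\alpha=1$. The quantity $f(c)+\sqrt\mu\asymp f^\star+\sqrt\mu$ starts at order $1$ and changes by a bounded factor per iteration. Given its previous estimate $\hat v$, averaging $\lceil L/\hat v^2\rceil$ observations at $c$ estimates it within a factor $2$, except with negligible probability. This costs $\widetilde O(\pi(\mu))$. It determines $\Delta(\mu')$ up to a constant factor for every $\mu'\ge\mu$.

**Stopping.** Stop and return $c$ once $\mu<\mu_0$ or the estimate of $\Delta(\mu)$ is at most $\varepsilon_r$. At that time,
$$f(c)-f^\star=O(\Delta(\mu))=O(\varepsilon_r).$$
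There are $O(\log d)$ iterations. In each, $\Delta(\mu)$ is at least a constant multiple of $\varepsilon_r$, so $\pi(\mu)=O(\varepsilon_r^{p-2})=O(\mu_0^{-s})$. By (10), the total cost is at most $\rho^{11P}d^{r+o(1)}\le d^{r+\theta}$. ∎
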